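# On maxima of entire convex functions whose Moreau-Yosida approximation needs no constraint qualification

Claude

*Autonomous unpublished manuscript*

Keywords: convex function, Moreau-Yosida approximation, piecewise smooth, constraint qualification, Hessian rank.

CONSIDER the finite minimax problem

$$\min f(x),\qquad f(x)=\max\{f_i(x)+a_i(x): i\in J\},\tag{1}$$

with convex $C^2$ functions $f_i$ on $\mathbb R^n$ and affine functions $a_i$. Fix $\lambda>0$, and let $p(y)$ minimize $f(z)+\|z-y\|^2/(2\lambda)$ over $z$. The Moreau-Yosida approximation of $f$ has gradient $G_\lambda(y)=(y-p(y))/\lambda$. The map $p$ is continuous, and $z=p(y)$ if and only if

$$y=z+\lambda\sum_i\alpha_i\nabla(f_i+a_i)(z)\tag{2}$$

for some convex weights $\alpha_i$ on the indices active at $z$. A continuous map is *piecewise smooth* (*piecewise analytic*) if near each point it is a selection of finitely many $C^1$ (real analytic) maps.

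Answering a question of Qi, Sun and Han [1] showed that $G_\lambda$ is piecewise smooth under the constant rank constraint qualification (CRCQ). Mifflin, Qi and Sun [2] obtained this for piecewise $C^2$ convex functions under the weaker affine independence preserving constraint qualification (AIPCQ). It requires that affine independence of active gradients along a convergent sequence persist at the limit. Both conditions depend on the $a_i$. No qualification is needed for linear $f_i$ [1, Theorem 2], or more generally for piecewise linear-quadratic $f$ [3, Proposition 12.30]. For polynomial data $G_\lambda$ is always semismooth [4], which is a weaker property.

Which nonlinear families $(f_i)$ behave like the linear ones, giving a piecewise smooth $G_\lambda$ whatever the $a_i$ are? We determine all of them among *entire* functions, that is, real functions which extend holomorphically to $\mathbb C^n$. These include polynomials and sums of exponentials of linear forms. For $n\ge4$ the answer consists of three types, and it can be tested on three functions at a time.

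**Qualification-free family.** The family $(f_i)_{i\in J}$ is *qualification-free* if $G_\lambda$ is piecewise smooth on $\mathbb R^n$ for every choice of the $a_i$ in eq. (1).

For $K\subseteq J$ put

$$W_K=\Big\{\sum_{i\in K}\beta_if_i:\ \sum_{i\in K}\beta_i=0\Big\}.$$

We say that a linear space $W$ of functions is of

- *convex type* if, up to affine functions, its members are multiples of one convex function;
- *planar type* if one subspace of codimension at most two lies in $\ker\nabla^2w(z)$ for all $w\in W$ and all $z$;
- *ruled type* if there is $\nu\ne0$ such that every $w\in W$ is affine on every hyperplane orthogonal to $\nu$.

**Remark 1.** The last two types are not covered by refs. [1–3]. For example, the functions $\|x\|^2$, $\|x\|^2+x_2$, $\|x\|^2+x_2-x_1x_3$ give a space of both types. All three are active on the $x_1$-axis, where their gradients are affinely independent except at the origin. So CRCQ and AIPCQ fail at the origin. Their maximum is not piecewise linear-quadratic, since it has a curved surface of kinks.

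**Theorem 1.** *Suppose that $f_i$, $i\in J$, are finitely many entire convex functions on $\mathbb R^n$. Then the following are equivalent.*

(i) *The family is qualification-free.*

(ii) *If $|K|\le\min\{3,n-1\}$, $w\in W_K$ and $z\in\mathbb R^n$, then $\nabla^2w(z)$ is positive semidefinite, negative semidefinite, or of rank at most two.*

(iii) *Either $n\le2$; or $n=3$ and each $W_{\{i,j\}}$ is of one of the three types; or $n\ge4$ and $W_J$ is of one of the three types.*

**Proof.** We use two facts on semianalytic sets [5]. Such a set is a locally finite union of connected analytic manifolds. If its dimension is at most one, then near any point of its closure, the closure consists of that point and finitely many *half-branches*. These are the images of $[0,\varepsilon)$ under nonconstant analytic curves starting at the point.

*Step 1: (i) implies (ii).* Suppose that (ii) fails, say at $z=0$. Then $Q=\sum_{i\in K}\beta_i\nabla^2f_i(0)$ is indefinite of rank at least three, where $\sum\beta_i=0$, all $\beta_i\neq0$, $m=|K|\in\{2,3\}$ and $m\le n-1$. Choose a subspace $T$ of dimension $n-m+2\ge3$ on which the form $Q$ is still indefinite of rank at least three.

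If $m=2$, put $v_i=0$. If $m=3$, choose $v_i$ on the line $T^\perp$, not all equal, with $\sum\beta_iv_i=0$. Choose the $a_i$ so that $g_i=f_i+a_i$ satisfies

$$g_i(0)=0,\quad\nabla g_i(0)=v_i\quad(i\in K),\qquad g_i(0)<0\quad(i\notin K).$$

Put $h=\sum\beta_ig_i$. For $m=3$, also put $r=g_j-g_k$ with $v_j\ne v_k$; for $m=2$, omit $r$ below. The $g_i$, $i\in K$, coincide exactly where $h=r=0$. As $t\downarrow0$,

$$t^{-2}h(t\zeta)\to\tfrac12\zeta^{\mathrm T}Q\zeta,\qquad t^{-1}r(t\zeta)\to\nabla r(0)^{\mathrm T}\zeta,$$

locally in the $C^1$ norm.

Take $e\in T$ with $e^{\mathrm T}Qe=0$ and $Qe\notin T^\perp$. It is a regular zero of the limit system. Hence $h=r=0$ has regular solutions $z_t=te+o(t)$, and the tangent spaces $T_t$ of the solution set at $z_t$ tend to $T^e=T\cap(Qe)^\perp$. Let

$$y_t=z_t+\frac\lambda m\sum_{i\in K}\nabla g_i(z_t),\qquad B_t=I+\frac\lambda m\sum_{i\in K}\nabla^2g_i(z_t).$$

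Then $p(y_t)=z_t$, the active gradients are affinely independent, and all their weights are positive. Apply the implicit function theorem to eq. (2) and $h=r=0$. It shows that $p$ is $C^1$ near $y_t$, with

$$p'(y_t)=X_t(X_t^{\mathrm T}B_tX_t)^{-1}X_t^{\mathrm T},\tag{3}$$

where the columns of $X_t$ are an orthonormal basis of $T_t$.

The points $y_t$ tend to $x=(\lambda/m)\sum v_i$, which does not depend on $e$, and $p'(y_t)$ tends to a matrix with range $T^e$. In suitable coordinates on a three-dimensional subspace of $T$, the form $Q$ is $\pm(\zeta_1^2+\zeta_2^2-\zeta_3^2)$. The vectors $e=(\cos\theta,\sin\theta,1)$ therefore give infinitely many different limits.

If $p$ were a selection of finitely many $C^1$ maps $P_j$ near $x$, the interiors of the sets $\{p=P_j\}$ would have dense union there. By continuity, each $p'(y_t)$ would equal some $P_j'(y_t)$, and each limit would be some $P_j'(x)$. So $p$ is not piecewise smooth.

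Steps 2–4 establish the following claim.

*Let $W$ be a finite-dimensional space of entire functions whose Hessians are, at every point, semidefinite or of rank at most two. If some Hessian has rank at least three, then $W$ is of convex type. Otherwise it is of planar or ruled type.*

*Step 2: some Hessian has rank at least three.* Let it belong to $q\in W$. Then $\nabla^2q$ has rank at least three on a dense open set $U$, so it is semidefinite everywhere.

Let $w\in W$ and $z\in U$. The matrix $\cos\theta\,\nabla^2q(z)+\sin\theta\,\nabla^2w(z)$ has rank at least three for all but finitely many $\theta\in[0,\pi]$, so it is semidefinite for all $\theta$. Its trace changes sign on $[0,\pi]$, so the matrix vanishes for some $\theta$. Thus $\nabla^2w=c\nabla^2q$ on $U$, with $c=\Delta w/\Delta q$. Symmetry of third derivatives gives

$$\partial_kc\,\partial_{ij}q=\partial_jc\,\partial_{ik}q.$$

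If $\nabla c\ne0$, all rows of $\nabla^2q$ would be multiples of $\nabla c$. Hence $c$ is locally constant, and by analyticity $w$ is a constant multiple of $q$ plus an affine function.

It remains to show that $q$ or $-q$ is convex. Note that $\nabla^2q$ vanishes exactly where $\Delta q$ does.

Suppose that $\Delta q=0$ on a connected analytic hypersurface $\Sigma$. After subtracting an affine function, we have $q=0$ and $\nabla q=0$ on $\Sigma$. In a small ball about a generic point of $\Sigma$, the zero set of $q\Delta q$ is exactly $\Sigma$. If a segment joining two points of $\Sigma$ in this ball left $\Sigma$, it would contain an open subsegment disjoint from $\Sigma$ with both ends on $\Sigma$. Along it $q$ is convex or concave, with zero value and slope at both ends. So $q$ vanishes there, which is impossible. Hence $\Sigma$ lies in a hyperplane, and $\Delta q$ vanishes on that whole hyperplane.

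The hyperplanes on which $\Delta q$ vanishes form a locally finite arrangement. In each open cell, $\{\Delta q=0\}$ has codimension at least two and does not separate the cell. So $q$ is convex or concave on each cell, and it suffices to show that the arrangement is empty.

If it is not, take a closed cell $P$ with a facet in a hyperplane $H$. Normalize $q$ to be convex on $P$, with $q=0$ and $\nabla q=0$ on $H$. Then $q\ge0$ on $P$. Suppose that another facet lies in a hyperplane $H'$ meeting $H$. As $\nabla q$ is constant on $H'$, also $q=0$ on $H'$. Then $q$ vanishes on the convex hull of the two facets, which has interior points, a contradiction.

So $P$ is a slab or a half-space. For $z\in P$, $z'\in H$ and $e$ parallel to $H$, convexity gives

$$q(z+e)=\lim_{\tau\downarrow0}q\big((1-\tau)z+\tau(z'+e/\tau)\big)\le q(z).$$

Thus $q$ depends on one variable only, again a contradiction. Hence $W$ is of convex type.

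*Step 3: all Hessians have rank at most two.* This step and the next adapt classical arguments on degenerate second fundamental forms and the splitting tensor [6–8]. For a single polynomial, the resulting normal forms are known from refs. [9, 10]. We give the proof for a linear space of entire functions.

Collect a basis of $W$ into a vector-valued function $w$, and let $N(z)=\{X:w''(z)(X,\cdot)=0\}$. Work in a ball $U$, shrunk when necessary, on which $N$ has its largest codimension $\rho$. The case $\rho=0$ is trivial. We show that either $W$ is of planar type, or there is an analytic unit vector field $\nu$ on $U$ such that, with $D=\nu^\perp$,

$$w''(X,Y)=0\quad\text{and}\quad\partial_X\nu=0\qquad\text{for all }X,Y\in D.\tag{4}$$

Suppose first that $\rho\ge3$. The Hessians at a given point form a linear space of matrices. They are not all proportional, so one of them, $A$, has rank two. In orthonormal coordinates, write $A$ and any other member $B$ as

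$$A=\begin{pmatrix}A_0&0\\0&0\end{pmatrix},\qquad B=\begin{pmatrix}B_0&C\\C^{\mathrm T}&E\end{pmatrix}.$$

The Schur complement $tE-t^2C^{\mathrm T}(A_0+tB_0)^{-1}C$ of $A+tB$ vanishes for small $t$. Therefore

$$E=0,\qquad C^{\mathrm T}A_0^{-1}C=0,\qquad C^{\mathrm T}A_0^{-1}B_0A_0^{-1}C=0.\tag{5}$$

Since $\rho\ge3$, the members with $C\ne0$ are dense. For such a member, eq. (5) gives $A_0^{-1}C=dc^{\mathrm T}$ with $d^{\mathrm T}A_0d=d^{\mathrm T}B_0d=0$. For two such members, polarizing the middle identity gives

$$(d^{\mathrm T}A_0\tilde d)(c\tilde c^{\mathrm T}+\tilde cc^{\mathrm T})=0,$$

so $\tilde d$ is parallel to $d$. Thus all the forms vanish on the hyperplane $D=\mathbb Rd\oplus\ker A$. This hyperplane equals $(Bk)^\perp$ whenever $k\in\ker A$ and $Bk\ne0$, so it varies analytically with the point.

For $X,Y\in D$, put $b(X,Y)=\langle\partial_X\nu,Y\rangle$ and $\mu(X)=w''(\nu,X)$. As $\ker\mu\subseteq N$, the map $\mu$ has rank at least two. Differentiating $w''(X,Y)=0$ along $Z\in D$ gives

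$$w'''(X,Y,Z)=b(Z,X)\mu(Y)+b(Z,Y)\mu(X).$$

By symmetry of $w'''$,

$$2b(Z,X)\mu(X)=b(X,Z)\mu(X)+b(X,X)\mu(Z).$$

If $\mu(X)$ and $\mu(Z)$ are independent, then $2b(Z,X)=b(X,Z)$, and likewise with $X,Z$ exchanged. So $b=0$ on a dense set of pairs, and eq. (4) follows.

Now suppose that $\rho\in\{1,2\}$. For a vector field $V$ in $N$,

$$w''(\partial_XV,Y)=-w'''(V,X,Y)=w''(X,\partial_YV).\tag{6}$$

In particular $\partial_XV\in N$ for $X\in N$. Hence the leaves of $N$ are open parts of the affine spaces $z+N(z)$, and $w'$ is constant on them. If $\rho=1$, this is eq. (4) with $D=N$.

Let $\rho=2$, and let $S_V$ be the endomorphism of $\mathbb R^n/N$ induced by $X\mapsto\partial_XV$. By eq. (6), it depends only on $V(z)$, and linearly. Since $w$ is entire, $w'$ is constant on $z+N_{\mathbb C}$, where $N_{\mathbb C}$ is the complexification of $N(z)$. Differentiating $w'(z+tV(z))=w'(z)$ in $z$, we get

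$$w''(z+tV)(X+t\partial_XV,\cdot)=w''(z)(X,\cdot)\qquad(t\in\mathbb C,\ X\in\mathbb C^n).$$

If $X+t\partial_XV\in N_{\mathbb C}$, the left side vanishes, so $X\in N_{\mathbb C}$. Thus $I+tS_V$ is invertible for all complex $t$, and $S_V$ is nilpotent.

If all $S_V$ vanish on $U$, then $N$ is constant there and $W$ is of planar type by analyticity. Otherwise fix $V$ with $S_V\neq0$ on $U$. A linear space of nilpotent $2\times2$ matrices has dimension at most one, so every $S_{V'}$ is a multiple of $S_V$. Define $D=\nu^\perp$ by

$$D/N=\operatorname{im}S_V=\ker S_V.$$

Eq. (6) gives $w''(S_VY,S_VY)=w''(Y,S_V^2Y)=0$, which is the first half of eq. (4).

For all fields $V'$ in $N$ and all $Y$ we have $\langle\nu,V'\rangle=\langle\nu,\partial_YV'\rangle=0$. Hence $\partial_Y\nu\perp N$. Differentiating $\langle\nu,\partial_YV\rangle=0$, with $X,Y$ constant, also gives

$$\langle\partial_X\nu,\partial_YV\rangle=-\langle\nu,\partial_X\partial_YV\rangle=\langle\partial_Y\nu,\partial_XV\rangle.$$

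At a given point take $X\in D$ and $Y\notin D$. The right side vanishes because $\partial_XV\in N$, and $\partial_YV$ spans $D$ modulo $N$. So $\partial_X\nu\perp D$. Since $\nu$ has unit length, eq. (4) follows.

*Step 4: eq. (4) forces the ruled type.* By eq. (4), $U$ is foliated by pieces of hyperplanes on which every member of $W$ is affine. Suppose that $\nu$ is not constant. Choose $g\in W$ and $z\in U$ with $\nabla^2g(z)\ne0$ and $\partial_\nu\nu(z)\neq0$.

Near $z$, the leaves cut the plane $\Pi=z+\operatorname{span}\{\nu,\partial_\nu\nu\}$ in lines whose direction varies with nonzero derivative. This persists when $\Pi$ is tilted slightly, so we may assume that $g|_\Pi$ is not affine. We obtain pairwise nonparallel lines covering an open part of $\Pi$, and by analyticity $g$ is affine on each whole line.

The graphs of $g$ over these lines are lines in $\Pi\times\mathbb R$ that meet pairwise. They are therefore coplanar or concurrent. If they are concurrent, they lie in the tangent plane of the graph at the common point. In both cases $g|_\Pi$ is affine on an open set, hence everywhere, a contradiction. So $\nu$ is constant, and $W$ is of ruled type by analyticity. The claim is proved.

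*Step 5: (ii) implies (iii).* There is nothing to prove for $n\le2$, and for $n=3$ we apply the claim to pairs. Let $n\ge4$.

Suppose that some $W_K$ with $|K|\le3$ has a Hessian of rank at least three. It is then of convex type, so some difference $q=f_j-f_k$ is convex and has such a Hessian. By the claim for $\{i,j,k\}$, each $f_i-f_k$ is a multiple of $q$ plus an affine function. So $W_J$ is of convex type.

Otherwise fix $z$ and a $3\times3$ minor of $\sum\beta_i\nabla^2f_i(z)$. It is a cubic form on $\{\sum\beta_i=0\}$ which vanishes when at most three $\beta_i$ are nonzero. Its restriction to any four indices is a cubic in three variables vanishing on four distinct planes, hence zero. Fix $k$ and use $\beta_i$, $i\ne k$, as coordinates. Each monomial involves at most three of them, so it survives in a restriction to at most four indices. Thus the cubic is zero, and the claim applies to $W_J$.

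*Step 6: construction of smooth pieces.* Assume (iii). The types are unchanged by adding affine functions, so we absorb $a_i$ into $f_i$.

As in ref. [1], we use affinely independent sets of active gradients. Let $E_K$ be the set of $y$ such that the indices in $K$ are active at $p(y)$, their gradients there are affinely independent, and eq. (2) holds with weights supported in $K$. By Carathéodory's theorem, the finitely many $E_K$ cover $\mathbb R^n$. Fix $K$ and $x\in\operatorname{cl}E_K$, and put $z^0=p(x)$. It suffices to find finitely many $C^1$ maps near $x$ of which $p|_{E_K}$ is a selection.

Fix $k\in K$ and set

$$h_i=f_i-f_k,\qquad Z=\{z:h_i(z)=0,\ i\in K\},\qquad\Phi(z,y)=f_k(z)+\frac{\|z-y\|^2}{2\lambda}.$$

For $y\in\operatorname{cl}E_K$ we have $p(y)\in Z$, and there are convex weights with

$$\nabla_z\Phi(p(y),y)=-\sum_{i\in K}\alpha_i\nabla h_i(p(y)).\tag{7}$$

The function $\Phi(\cdot,y)+\sum\alpha_ih_i$ is strongly convex with modulus $1/\lambda$, so

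$$\Phi(z,y)\ge\Phi(p(y),y)+\frac{\|z-p(y)\|^2}{2\lambda}\qquad(z\in Z).\tag{8}$$

For two kinds of sets $S$ with $z^0\in S\subseteq Z$, we construct a $C^1$ map near $x$ which equals $p(y)$ whenever $y\in E_K$ and $p(y)\in S$.

(a) *$S$ is an analytic manifold.* By eq. (8), $z^0$ is a nondegenerate minimizer of $\Phi(\cdot,x)|_S$. So for $y$ near $x$, the function $\Phi(\cdot,y)|_S$ has a unique critical point near $z^0$, and this point is analytic in $y$. By eq. (8) again, it is the required map.

(b) *$S$ lies in an analytic manifold $M$ with coordinates $(\xi,u)$ centred at $z^0$. Each $h_i|_M$ depends only on $\xi$ and has zero gradient at $\xi=0$. Moreover, $S=\{\xi\in\Gamma\}$ for a half-branch $\Gamma$ at $0$.* The variable $u$ may be absent.

After a linear change $\xi=(s,\eta)$, we have $\Gamma=\{(s,c(s)):0\le s<\varepsilon\}$, where $c$ is a convergent Puiseux series with exponents greater than one. Hence

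$$c'(s)\to0,\qquad sc''(s)\to0\qquad(s\downarrow0).\tag{9}$$

Extend $c$ by zero for $s<0$, and write $\Phi$ on $M$ in the coordinates $(s,\eta,u)$. If $y\in\operatorname{cl}E_K$ is near $x$ and $p(y)=(s,c(s),u)\in S$, then eq. (7) gives

$$\Phi_u=0,\qquad|\Phi_s|+\|\Phi_\eta\|\le Ls\tag{10}$$

at this point, with $L$ a constant. This bound compensates for the possibly unbounded curvature of $\Gamma$.

Take a smooth, compactly supported $\chi$ with $\chi(\tau)=1$ for $\|\tau\|\le L$, and define

$$R(s,\tau)=\chi(\tau/s)\,\langle c'(s),\tau\rangle\quad(s>0),\qquad R(s,\tau)=0\quad(s\le0).$$

On the support of $R$ we have $\|\tau\|=O(s)$. So $R=o(s)$, and its first derivatives are $O(\|c'(s)\|+s\|c''(s)\|)$. By eq. (9), $R$ is $C^1$, with zero value and gradient on $s=0$.

Consider the $C^1$ system

$$\Phi_s+R(s,\Phi_\eta)=0,\qquad\Phi_u=0,\tag{11}$$

in which the derivatives of $\Phi$ are evaluated at $(s,c(s),u,y)$. By eq. (10), the gradient of $\Phi(\cdot,x)|_M$ vanishes at $z^0$, so $(s,u,y)=(0,0,x)$ is a solution. The Jacobian in $(s,u)$ there is the $(s,u)$-block of the Hessian of $\Phi$. Since $c(s)=o(s)$, eq. (8) shows that this form is positive on the nonzero vectors with $s\ge0$. It is therefore positive definite.

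Thus eq. (11) has a locally unique $C^1$ solution $(s(y),u(y))$. If $y\in E_K$ is near $x$ and $p(y)\in S$, then the coordinates of $p(y)$ solve eq. (11). For $s>0$, the cutoff equals one by eq. (10), and eq. (11) expresses stationarity along $S$. For $s=0$, eq. (10) applies directly. So $(s(y),c(s(y)),u(y))$ is the required map.

*Step 7: (iii) implies (i).* It remains to cover $p(E_K)$ near $z^0$ by finitely many sets of kinds (a) and (b).

If $|K|\ge n$, then $p(E_K)$ lies in the set of points of $Z$ where the $\nabla h_i$, $i\ne k$, are independent. This set is semianalytic of dimension at most one, so near $z^0$ it is covered by $z^0$ and finitely many half-branches in $Z$. Let $M$ be defined near $z^0$ by a maximal subfamily of the equations $h_i=0$ with independent gradients at $z^0$. Then every $h_i|_M$ has zero gradient at $z^0$, and the half-branches are of kind (b).

If $|K|\le n-1$, then $W_K$ is of one of the three types, by (iii). We cover all of $Z$ near $z^0$.

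*Convex type.* Either $Z$ is affine, or elimination exhibits it as the zero set of one analytic convex function on an affine subspace. If zero is the minimum of that function, then $Z$ is convex and analytic, hence affine. Otherwise every zero is regular. So $Z$ is of kind (a). This case also follows from ref. [2].

*Ruled type.* In linear coordinates $(t,u)$, with $t=0$ at $z^0$, the equations of $Z$ read $A(t)u=b(t)$ with analytic $A,b$. Use the Smith normal form over the ring of convergent power series in $t$. After invertible row operations and a $t$-dependent linear change of $u$, the equations become

$$t^{d_j}u_j=b_j(t)\quad(j\le l),\qquad0=b_j(t)\quad(j>l).$$

The part of $Z$ in $t=0$ is affine. The part in $t\neq0$ misses a neighborhood of $z^0$, unless $b_j\equiv0$ for $j>l$ and $t^{d_j}$ divides $b_j$ for $j\le l$. In that case its closure is the analytic manifold $u_j=b_j(t)/t^{d_j}$, $j\le l$. So at most two sets of kind (a) suffice.

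*Planar type.* In linear coordinates $(\xi,v)\in\mathbb R^2\times\mathbb R^{n-2}$ centred at $z^0$, we have $h_i=\psi_i(\xi)+\langle b_i,v\rangle$. Let $M$ be defined by a maximal subfamily of the equations with independent $b_i$. It has coordinates $(\xi,u)$, where $u$ consists of some components of $v$, and each $h_i|_M$ depends only on $\xi$. Thus $Z=\{\xi\in\Gamma\}$ in $M$, for an analytic set $\Gamma\subseteq\mathbb R^2$.

If all $h_i|_M$ vanish identically, or one of them has nonzero gradient at $0$, then $\Gamma$ is locally the plane, a regular curve or a point. In that case $Z$ is of kind (a). Otherwise $\Gamma$ consists locally of $0$ and finitely many half-branches, which give sets of kinds (a) and (b). This completes the proof. ∎

**Remark 2.** The distinction between $n=3$ and $n\ge4$ is needed. The functions $0$, $\|x\|^2$ and $\sum_j(j+1)x_j^2$ have convex or concave differences, so they form a qualification-free family for $n\le3$. For $n\ge4$ they do not, since $W_J$ contains two nonproportional quadratic forms of rank $n$.

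**Remark 3.** In Theorem 1, the pieces cannot always be taken $C^2$. In the plane, let $f_1=2\|x\|^2+\|x\|^4$, $f_2=f_1+x_2^2-x_1^3$ and $a_1=a_2=0$. Put

$$z_t=(t^2,t^3),\qquad y_t=z_t+\tfrac\lambda2(\nabla f_1+\nabla f_2)(z_t)=O(t^2).$$

As in eq. (3), $p'(y_t)$ has range $\mathbb R(2,3t)$. Hence $\|p(y_t)-p(0)-p'(y_t)y_t\|\ge t^3/3$ for small $t>0$. For a piecewise $C^2$ map this quantity would be $O(\|y_t\|^2)=O(t^4)$.

**Remark 4.** The proof of (i) ⇒ (ii) needs only $C^2$ data, and that of (iii) ⇒ (i) only real analytic data. The extension to $\mathbb C^n$ is used once, for the nilpotency in Step 3. We do not decide whether (ii) implies (i) for all real analytic convex functions.

For quadratic functions in dimension at least four, the intermediate behaviour of Remark 3 does not occur in a qualification-free family.

**Theorem 2.** *Suppose that $n\ge4$ and $f_i(x)=\frac12x^{\mathrm T}A_ix$, $i\in J$, with $A_i$ symmetric positive semidefinite. Consider the following conditions on the differences $A_i-A_j$:*

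1. *they are all multiples of one positive semidefinite matrix;*
2. *they have a common kernel of codimension at most two;*
3. *they all have the form $\nu d_{ij}^{\mathrm T}+d_{ij}\nu^{\mathrm T}$, with one vector $\nu$.*

*If one of these holds, then $G_\lambda$ is piecewise analytic, and in particular strongly semismooth, for every choice of the $a_i$. If none holds, then for some choice of the $a_i$ it is not piecewise smooth.*

**Proof.** The three conditions describe the three types for $W_J$, so the last assertion follows from Theorem 1. If one of them holds, then every $W_K$ is of that type, and the description of $Z$ in Step 7 applies whatever $|K|$ is. For the convex and ruled types it uses only sets of kind (a). For the planar type, $\Gamma$ is now defined by polynomials of degree at most two. So it is the plane or a finite union of points, lines and nonsingular conics, and again sets of kind (a) suffice. The pieces they give are analytic. ∎
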